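# Oracle Risk and Exact Minimax Constants for One-Pass Stochastic Gradient Descent under the Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass training of two-layer neural networks for regression in the neural tangent kernel (NTK) regime. Nitanda and Suzuki (2021) proved that averaged stochastic gradient descent (ASGD) attains the minimax rate up to a constant factor, given a known smoothness $r\in[1/2,1]$ and an exponentially wide network. We show that changing the last $o(T)$ of the $T$ gradient steps yields a much stronger guarantee. For every target, without tuning and at polynomial width, the trained network matches the ideal risk of the best monotone spectral filter of the NTK. The leading constant is $1+O(1/\log T)$, up to a vanishing dilation of the spectrum and an explicit remainder. Consequently, the network attains the exact minimax risk, including Pinsker's constant, simultaneously for all $r>(\beta-1)/(2\beta)$, where $\beta$ is the eigenvalue decay exponent. This also holds for ReLU networks. Finally, we prove that no stable learning-rate schedule, regularization parameter, or averaging weights make the original algorithm exactly minimax.

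## 1 Introduction

The NTK (Jacot et al., 2018) describes the training of a wide network by a kernel method, so that generalization can be studied through the spectrum of an integral operator. Suppose the eigenvalues decay as $i^{-\beta}$ and the target has smoothness $r$ relative to this operator. The minimax rate for $T$ examples is then $T^{-2r\beta/(2r\beta+1)}$ (Caponnetto and De Vito, 2007). Building on Dieuleveut and Bach (2016), Nitanda and Suzuki (2021, Theorem 1 and Corollary 1) obtained this rate for two-layer networks trained by one pass of regularized ASGD.

Later work reduced the width and enlarged the range of targets and architectures. Cao et al. (2024) proved the slower rate $T^{-2r/(2r+1)}$ for the last iterate of one-pass SGD at width $T^{3+1/(2r+1)}$. Nguyen and Mücke (2023) obtained the minimax rate for full-batch gradient descent whenever $2r\beta+1>\beta$, at width about $T^{\max\{2r,3-4r\}\beta/(2r\beta+1)}$. Zhou et al. (2026a,b) treated deep networks of polynomial width trained by gradient descent or multi-pass SGD.

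**Motivation.** These guarantees concern the worst target in a smoothness class. They lose a constant or logarithmic factor, and their hyperparameters depend on the smoothness. In the Gaussian sequence model, by comparison, a single estimator matches the best monotone shrinkage rule for each signal and attains the exact minimax constant (Pinsker, 1980; Efromovich and Pinsker, 1984; Cavalier and Tsybakov, 2001). Such estimators act on coefficients in a known basis, which a network trained on a data stream does not have. This raises the question:

> *Can one pass of stochastic gradients on a neural network achieve the risk of the best monotone spectral shrinkage, with leading constant one and without tuning?*

### 1.1 Contributions

We show that it can, using three stages of SGD (Algorithm 1). The first stage is ordinary ASGD and uses all but $o(T)$ of the examples.

- Theorem 1 is an oracle inequality over all monotone filters, with leading constant $1+O(1/\log T)$. It needs no source condition.
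- Corollary 1 identifies the minimax risk up to a factor $1+o(1)$ and shows that the algorithm attains it adaptively whenever $2r\beta+1>\beta$. Width $T^4$ suffices in the parameterization of Nitanda and Suzuki. Sublinear width suffices if the output is rescaled.
- Theorem 2 shows that their algorithm stays a constant factor above the minimax risk under every stable deterministic tuning. Some modification is therefore necessary.
- Corollary 2 treats the ReLU itself, without smoothing.

To our knowledge, no exact minimax constant has previously been published for gradient-trained neural networks.

### 1.2 Technical Challenge

The minimax filter discards all eigendirections below a threshold. ASGD cannot do this, because fitting one eigendirection forces it to admit noise in every weaker one. We therefore compute an undersmoothed pilot first and filter it afterwards, using SGD on fresh inputs with all labels set to zero.

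Two difficulties arise. Only $o(T)$ inputs remain, and the pilot carries far more noise than the final estimator may have. The sampling error of the filtering must thus be governed by the degrees of freedom that are kept, rather than by those of the pilot. In addition, a sharp cutoff requires a polynomial with very large coefficients, which would amplify this error. We handle the first problem with a norm adapted to the threshold, and the second with a Chebyshev recurrence.

**Proposition 1 (Informal version of Proposition C).** *From the pilot and $o(T)$ inputs, SGD builds a parameter subspace of dimension $O(\log^5T)$. For every relevant threshold, it contains the spectral truncation of the pilot, up to an error of lower order.*

A last short run of ASGD inside this subspace then competes with every monotone combination of truncations.

### 1.3 Additional Related Work

For kernel SGD, tail averaging removes saturation (Mücke et al., 2019), and Orabona (2014) gives a parameter-free method. Colomban et al. (2026) compute exact risks of learning-rate schedules for discretely distributed features. W. Lu et al. (2024) derive Pinsker bounds for inner-product kernels in growing dimension, using the eigenbasis explicitly.

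In linear regression, spectral shrinkage has been realized through self-distillation (Pareek et al., 2024; Lecoiu et al., 2026) and Krylov approximation (T. Lu et al., 2026). Kim et al. (2026) compare monotone filters with principal component regression. Spectral projection by stable polynomial recurrences is due to Frostig et al. (2016) and Allen-Zhu and Li (2017). We borrow this idea and analyze it when each matrix-vector product is a short streaming run of a nonlinear network.

## 2 Preliminary

The examples $(x_t,y_t)$ are independent draws from a distribution $\rho$ with input marginal $\rho_X$, whose support is $\mathcal X\subset\mathbb R^d$. The target is $g_\rho(x)=\mathbb E[Y\mid X=x]$. We write $\|\cdot\|_\rho$ for the norm of $L_2(\rho_X)$ and $\|\cdot\|$ for Euclidean and operator norms.

**Two-layer neural networks.** For even $M$ and $\Theta=(a_m,b_m,c_m)_{m\le M}$, let
$$g_\Theta(x)=\frac1{\sqrt M}\sum_{m=1}^Ma_m\,\sigma(b_m^\top x+\gamma c_m).$$

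**Symmetric initialization.** We use the initialization $\Theta^{(0)}$ of Nitanda and Suzuki. For $m\le M/2$, the vectors $b_m=b_{m+M/2}$ are independent and uniform on $\mathbb S^{d-1}$, and $a_m=-a_{m+M/2}=1$. All biases are zero. Thus $g_{\Theta^{(0)}}=0$.

For a scale $\varsigma\in(0,1]$, put
$$f_\theta=\varsigma^{-1}g_{\Theta^{(0)}+\varsigma\theta}.$$
This is again a network of width $M$. The choice $\varsigma=1$ is the setting of Nitanda and Suzuki. Smaller values give the lazy scaling of Chizat et al. (2019).

**Averaged stochastic gradient descent.** Let $P_V$ be the orthogonal projection onto a parameter subspace $V$, which is the whole space unless specified. One step with learning rate $\eta'$ uses a fresh example:
$$\theta_{t+1}=\theta_t-\eta'\,(f_{\theta_t}(x_t)-y_t)\,P_V\nabla f_{\theta_t}(x_t).\tag{1}$$
ASGD with $n'$ steps starts at $\theta_0=0$ and returns $\frac1{n'}\sum_{t<n'}\theta_t$. Set
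$$L=\lceil\log T\rceil,\qquad J=L^4,\qquad n=\lfloor T/L^6\rfloor,\qquad\eta=L^{-40}.$$

For $k\in\{1,\dots,L\}$, define a random map $\mathsf F_k$ as follows. Given $u\ne0$, start at $\theta_0=\sqrt T\,u/\|u\|$ and take $n$ steps of (1) with rate $e^{-k}\eta$ and all labels replaced by zero. Return $\mathsf F_k(u)=\|u\|\theta_n/\sqrt T$. Put $\mathsf F_k(0)=0$.

> **Algorithm 1 (Filtered ASGD).**
>
> 1. Run ASGD with rate $\eta$ for $T-(LJ+1)n$ steps. Call the result $\bar\theta$.
> 2. For $k=1,\dots,L$, set $u_{k,-1}=0$, $u_{k,0}=\bar\theta$, and
> $$u_{k,l+1}=2\mathsf F_k(u_{k,l})-u_{k,l-1}\qquad(0\le l<J).$$
> Let $V$ be the span of all $u_{k,l}$.
> 3. Run ASGD in $V$ with rate $1/L$ for $n$ steps. Call the result $\hat\theta$ and return $\hat g=f_{\hat\theta}$.

Each example is used for at most one gradient. The extra linear algebra takes $o(TMd)$ operations, and $O(L^5)$ parameter vectors are stored.

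## 3 Main Results: Oracle Risk and Exact Minimax Optimality

**Neural tangent kernel.** With $b$ uniform on $\mathbb S^{d-1}$, the NTK is
$$k_\infty(x,x')=\mathbb E_b\big[\sigma(b^\top x)\sigma(b^\top x')+(x^\top x'+\gamma^2)\,\sigma'(b^\top x)\sigma'(b^\top x')\big].$$
Let $\mathcal H$ be its reproducing kernel Hilbert space and $\Sigma$ its integral operator on $L_2(\rho_X)$. The positive eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with $L_2(\rho_X)$-orthonormal eigenfunctions $\phi_i\in\mathcal H$. Define the approximation error
$$\mathcal A(\nu)=\min_{f\in\mathcal H}\big\{\|f-g_\rho\|_\rho^2+\nu\|f\|_{\mathcal H}^2\big\}=\nu\,\langle g_\rho,(\Sigma+\nu I)^{-1}g_\rho\rangle_\rho.$$

### 3.1 Global Convergence Analysis

**Assumption 1.**

- **(A1)** $\|\sigma''\|_\infty<\infty$, $\|\sigma'\|_\infty\le2$, and $|\sigma(u)|\le1+|u|$.
- **(A2)** $\mathcal X$ lies in the unit ball, $\gamma\in[0,1]$, $|Y|\le1$, and $\mathrm{Var}(Y\mid X)\le v$ for some $v\in(0,1]$.
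- **(A3)** $g_\rho=\Sigma^rG$ with $\|G\|_\rho\le Q$, where $r,Q>0$.
- **(A4)** $\lambda_i\asymp i^{-\beta}$ for some $\beta>1$.

**Remark.** For $v=1$ and $r\in[1/2,1]$, these are the assumptions of Nitanda and Suzuki. Algorithm 1 uses none of $v,r,Q,\beta$. Condition (A3) is not needed for the following theorem.

**Theorem 1.** *Assume (A1), (A2), and (A4). There are constants $C,T_0$, depending only on $\sigma,\gamma,d,\rho_X$, such that for all $T\ge T_0$ and $M\ge\varsigma^2T^4$,*
$$\begin{aligned}\mathbb E\|\hat g-g_\rho\|_\rho^2\le{}&\Big(1+\frac CL\Big)\inf_h\Big\{\|(I-h(\Sigma))g_\rho\|_\rho^2+\frac vT\sum_ih(e^{2/L}\lambda_i)^2\Big\}\\&+CL^{48}\Big\{\mathcal A\Big(\frac1T+\frac1M\Big)+\frac1T\Big\}.\end{aligned}\tag{2}$$
*The infimum runs over all nondecreasing $h:[0,\infty)\to[0,1]$. The expectation is over the examples and the initialization.*

**Remark.** Apart from the dilation $e^{2/L}$, the expression being minimized is the risk of the filter $h$ when each coefficient of $g_\rho$ is observed directly with noise variance $v/T$. The ridge, gradient-flow, and principal-component filters are all admissible.

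If $\lambda_i\sim c_0i^{-\beta}$, the dilation can be removed at the cost of replacing $1+C/L$ by $1+o(1)$. Indeed, treating $\mu\le1/L$ and $\mu>1/L$ separately gives, uniformly in $\mu>0$,
$$\#\{i:\lambda_i\ge e^{-2/L}\mu\}\le(1+o(1))\,\#\{i:\lambda_i>\mu\}+O(L).$$
One then integrates over the superlevel sets of $h^2$, which are half-lines.

**Comparison with the earlier bound.** Suppose (A3) holds with $r\in[1/2,1]$, and take $h(\mu)=\mu/(\mu+\lambda)$. For all $\lambda>0$ at once, the first line of (2) is at most
$$(1+O(1/L))\Big\{\lambda^{2r}Q^2+\frac vT\mathrm{Tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\Big\}.$$
These are the bias and variance terms in Theorem 1 of Nitanda and Suzuki. Their constant is now $1+o(1)$, and the variance no longer involves norms of the target. The second line of (2) is $O(L^{48}(1/T+1/M))$.

### 3.2 Optimal Constant

Fix $\rho_X$, and let $\mathcal P(r,Q,v)$ be the class of distributions with this marginal that satisfy (A2) and (A3). Let $\mu_*>0$ be the unique solution of
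$$\frac vT\sum_i\lambda_i^{-2r}\big((\lambda_i/\mu_*)^r-1\big)_+=Q^2.\tag{3}$$
Pinsker's filter and Pinsker's risk are
$$h_*(\mu)=\big(1-(\mu_*/\mu)^r\big)_+,\qquad\Pi_T=\frac vT\sum_ih_*(\lambda_i).$$

**Corollary 1.** *Assume (A1), (A2), (A4), and $2r\beta+1>\beta$. Let $M\ge\max\{\varsigma^2T^4,T^a\}$ for a fixed $a>\max\{2r,1\}\beta/(2r\beta+1)$. Then, as $T\to\infty$,*
$$\sup_{\rho\in\mathcal P(r,Q,v)}\mathbb E\|\hat g-g_\rho\|_\rho^2\le(1+O(1/L))\,\Pi_T,$$
$$\inf_{\tilde g}\sup_{\rho\in\mathcal P(r,Q,v)}\mathbb E\|\tilde g-g_\rho\|_\rho^2\ge(1-o(1))\,\Pi_T.$$
*The infimum includes randomized estimators that know $\rho_X,r,Q,v$. Moreover, $\Pi_T\asymp T^{-2r\beta/(2r\beta+1)}$. If $\lambda_i\sim c_0i^{-\beta}$, then*
$$\Pi_T\sim\big((2r\beta+1)Q^2c_0^{2r}\big)^{\frac1{2r\beta+1}}\Big(\frac{r\beta\,v}{(r\beta+1)T}\Big)^{\frac{2r\beta}{2r\beta+1}}.$$

The threshold for $a$ is less than one, so sublinear width suffices when $\varsigma=T^{-2}$. Taking either $\varsigma=1$ and $M\ge T^4$, or $\varsigma=T^{-2}$ and $M\ge T$, covers all these classes simultaneously.

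We next consider the algorithm of Nitanda and Suzuki with general hyperparameters. With $\varsigma=1$ and $\theta_0=0$, it computes
$$\theta_{t+1}=(1-\eta_t\lambda)\theta_t-\eta_t(f_{\theta_t}(x_t)-y_t)\nabla f_{\theta_t}(x_t),\qquad g^{\rm avg}=f_{\sum_{t=0}^T\alpha_t\theta_t}.$$

**Theorem 2.** *Assume (A1), (A2), (A4), and $2r\beta+1>\beta$. There is $c>0$ such that, for every large $T$, some $\rho\in\mathcal P(r,Q,v)$ satisfies*
$$\liminf_{M\to\infty}\mathbb E\|g^{\rm avg}-g_\rho\|_\rho^2\ge(1+c)\,\Pi_T$$
*for all deterministic $\lambda\ge0$, $\eta_t\in[0,1/(12+\lambda)]$, and $\alpha_t\in\mathbb R$ that do not depend on $M$.*

This covers the last iterate, tail averaging, and extrapolation with negative weights.

### 3.3 Optimal Constant for ReLU

**Assumption 2.** The activation is $\sigma(u)=\max\{u,0\}$, with $\sigma'(0)=0$. Condition (A2) holds with $\gamma>0$, and $\rho_X$ is uniform on $\mathbb S^{d-1}$ with $d\ge2$.

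In this setting (A4) holds with $\beta=d/(d-1)$ (Nitanda and Suzuki, 2021, Appendix E).

**Corollary 2.** *Under Assumption 2, let $\varsigma=1$ and $M\ge T^{10}$. There is an event $\mathcal G$ of probability at least $1-1/M$, determined by the initialization, conditionally on which (2) holds for all large $T$. For every $r>1/(2d)$, both the minimax risk over $\mathcal P(r,Q,v)$ and*
$$\sup_{\rho\in\mathcal P(r,Q,v)}\mathbb E\big[\|\hat g-g_\rho\|_\rho^2\mid\mathcal G\big]$$
*equal $(1+o(1))\Pi_T\asymp T^{-2rd/(2rd+d-1)}$.*

## 4 Conclusion

ASGD on a wide network is rate optimal but cannot be exactly minimax. Spending a vanishing fraction of its steps on spectral filtering closes this gap, removes the need for tuning, and gives a guarantee for each individual target.

The result is asymptotic. We did not optimize the powers of $\log T$, and the stated schedule is not meant for practical sample sizes. The sublinear width relies on rescaling, and we do not claim that the exponents $4$ and $10$ are sharp. Optimality is not established for $2r\beta+1\le\beta$.

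# Appendix

Throughout, $T$ is sufficiently large. In Appendices A–D, the symbols $C$ and $\lesssim$ involve constants depending only on $\sigma,\gamma,d,\rho_X$. We abbreviate
$$g=g_\rho,\qquad\nu=\frac1T+\frac1M,\qquad\mathcal E=\mathcal A(\nu)+\frac1T,\qquad\kappa=\frac Ln\asymp\frac{L^7}T.$$

## A Key Propositions and Proof of Theorem 1

### A.1 Reference Linear Model

Let $\Phi(x)=\nabla f_0(x)$, so that $\|\Phi(x)\|^2\le12$. Define
$$S\theta=\langle\theta,\Phi(\cdot)\rangle\in L_2(\rho_X),\qquad H=S^*S,\qquad\Sigma_M=SS^*.$$
The operator $\Sigma_M$ is the average of $M/2$ independent positive operators $A$ with $\mathbb EA=\Sigma$ and $\mathrm{Tr}A\le12$. Since $A^2\preceq12A$, every deterministic $f$ satisfies
$$\mathbb E\|(\Sigma_M-\Sigma)f\|_\rho^2\le\frac{24}M\|\Sigma^{1/2}f\|_\rho^2.\tag{4}$$

The *reference iterates* $w_t$ follow (1) with $Sw$ in place of $f_w$, using the same starting point and examples. For a large constant $C_0$, let $\mathcal G$ be the event that
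$$\|\nabla f_\theta(x)-\Phi(x)\|\le\omega:=C_0T^{-3/2}\quad\text{for all }x\in\mathcal X\text{ and }\|\theta\|\le2\sqrt T.$$

**Proposition A.** *The event $\mathcal G$ always holds in the setting of Theorem 1. It has probability at least $1-1/M$ in the setting of Corollary 2.*

*On $\mathcal G$, consider at most $T$ steps of (1) with $\eta'\le1/24$ and $\theta_0\in V$. Suppose either that $\theta_0=0$ and $|y_t|\le1$, or that $\|\theta_0\|\le\sqrt T$ and all $y_t=0$. Then $\|\theta_t\|\le2\sqrt T$ and $\|\theta_t-w_t\|\lesssim T^{-1/2}$. The averages of the two sequences satisfy $\|f_{\theta_{\rm av}}-Sw_{\rm av}\|_\infty\lesssim T^{-1/2}$.*

To treat both activations together, we prove (2) for $\mathbb E[1_{\mathcal G}\|\hat g-g\|_\rho^2]$ and suppress the indicator. It depends only on the initialization, and we drop it when bounding the mean of a nonnegative function of the initialization.

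### A.2 Risk of the Reference ASGD

Fix the initialization and $V$, and let $H_V=P_VHP_V$, viewed as an operator on $V$. By linearity, reference ASGD returns $w^\circ+\bar z$. Here $w^\circ$ is the output for the labels $g(x_t)$, and $\bar z$ is the output for the labels $\varepsilon_t=y_t-g(x_t)$. Given the inputs, $\bar z$ has mean zero.

**Proposition B.** *Consider $n'$ steps with rate $\eta'\le1/24$. For every $u\in V$ and every polynomial $h$,*
$$\begin{aligned}\mathbb E\|Sw^\circ-g\|_\rho^2&\le(1+24\eta')\Big(\|Su-g\|_\rho^2+\frac{\|u\|^2}{\eta'n'}\Big),\\\mathbb E\|w^\circ-u\|^2&\le\|u\|^2+\eta'n'\|Su-g\|_\rho^2,\end{aligned}\tag{5}$$
$$\mathbb E\,\bar z\bar z^\top\preceq\eta'vI,\qquad\mathbb E\|Sh(H_V)\bar z\|_\rho^2\le(1+12\eta')\frac v{n'}\mathrm{Tr}\,h(H_V)^2.\tag{6}$$

We apply this to Stage 1. Put $f=(\Sigma+\nu I)^{-1}g$ and $g_\nu=\Sigma f$, so that
$$\|g_\nu-g\|_\rho^2+\nu\|g_\nu\|_{\mathcal H}^2=\mathcal A(\nu).$$
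For $u=S^*f$, we have $\mathbb E\|u\|^2=\|g_\nu\|_{\mathcal H}^2\le T\mathcal A(\nu)$. By (4), also $\mathbb E\|Su-g\|_\rho^2\le24\mathcal A(\nu)$.

From now on, $\bar z$ denotes the noise part of Stage 1, and $\theta^\circ=\bar\theta-\bar z$. Proposition A and (5) give
$$\mathbb E\|S\theta^\circ-g\|_\rho^2\lesssim L^{40}\mathcal E,\qquad\mathbb E\|\theta^\circ\|^2\lesssim T\mathcal E.\tag{7}$$

### A.3 Spectral Truncation

Define
$$\|\theta\|_*^2=\|S\theta\|_\rho^2+\kappa\|\theta\|^2,\qquad\mathcal N(\mu)=\sum_i\min\{1,\lambda_i/\mu\}.$$

**Proposition C.** *Let $\bar\mu\in[L^{47}\nu,12]$. There is a deterministic polynomial $\chi$ such that, on $[0,12]$,*
$$0\le\chi\le1,\qquad\chi(\mu)\ge1-1/T\ \text{ if }\mu\ge\bar\mu,\qquad\chi(\mu)\le\sqrt\mu\ \text{ if }\mu\le e^{-1/L}\bar\mu.\tag{8}$$
*There is also a vector $u\in V$, determined by Stages 1 and 2, such that*
$$\mathbb E\|u-\chi(H)\bar\theta\|_*^2\lesssim L^{35}\big(\eta v\,\mathcal N(\bar\mu)/T+\mathcal E\big).\tag{9}$$
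*Moreover,*
$$\mathbb E\|(\chi(\Sigma_M)-\chi(\Sigma))g\|_\rho^2\lesssim L^{30}\mathcal E,\qquad\mathbb E\|\chi(\Sigma_M)-\chi(\Sigma)\|_{\rm HS}^2\lesssim L^{-19}\mathcal N(\bar\mu).\tag{10}$$

### A.4 Proof of Theorem 1

We repeatedly use $(a+b)^2\le(1+1/L)a^2+(1+L)b^2$.

**Reduction to a vector in $V$.** Condition on Stages 1 and 2, and apply Propositions A and B to Stage 3. Take $h\equiv1$ in (6) and use $\dim V\le LJ+1$. For every $u\in V$ determined by the first two stages,
$$\mathbb E\|\hat g-g\|_\rho^2\le(1+C/L)\,\mathbb E\big[\|Su-g\|_\rho^2+\kappa\|u\|^2\big]+CL^{11}/T.\tag{11}$$

**Choice of the vector.** Fix a nondecreasing $h$, and set
$$B=\|(I-h(\Sigma))g\|_\rho,\qquad D^2=\sum_ih(e^{2/L}\lambda_i)^2,\qquad\mathcal R=B^2+vD^2/T.$$
We may assume $D<\infty$. Let $\mu_j=e^{j/L}L^{47}\nu$. Sums over $j$ run over the $O(L^2)$ indices $j\ge0$ with $\mu_j\le12$, and may be empty.

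Put $\pi_0=h(\mu_1)$ and $\pi_j=h(\mu_{j+1})-h(\mu_j)$ for $j\ge1$. These weights are nonnegative and sum to at most one. The function
$$\bar h(\mu)=\sum_j\pi_j1\{\mu\ge\mu_j\}$$
is at least $h$ on $[\mu_0,12]$, and $\bar h(\mu)\le h(e^{1/L}\mu)$ everywhere.

Take $\chi_j,u_j$ from Proposition C at $\bar\mu=\mu_j$. Define $\tilde h=\sum_j\pi_j\chi_j$ and $u=\sum_j\pi_ju_j$. By (8), $\tilde h(0)=0$ and $0\le\tilde h\le1$ on $[0,12]$. Furthermore,
$$\tilde h\ge h-1/T\ \text{ on }[\mu_0,12],\qquad\tilde h(\mu)\le h(e^{2/L}\mu)+\sqrt\mu\ \text{ on }[0,12].$$
The component of $g$ with spectrum in $[0,\mu_0)$ has squared norm at most $(1+\mu_0/\nu)\mathcal A(\nu)$. Hence
$$\|(I-\tilde h(\Sigma))g\|_\rho^2\le(1+1/L)B^2+CL^{48}\mathcal E,\qquad\|\tilde h(\Sigma)\|_{\rm HS}\le D+\sqrt{12}.\tag{12}$$

**Degrees of freedom.** By (A4), $\mathcal N(\mu)\lesssim1+\#\{i:\lambda_i\ge\mu\}$. Also,
$$\sum_j\pi_j^2\,\#\{i:\lambda_i\ge\mu_j\}\le\sum_i\bar h(\lambda_i)^2\le D^2.$$
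The Cauchy–Schwarz inequality therefore gives
$$\Big(\sum_j\pi_j\sqrt{\mathcal N(\mu_j)}\Big)^2\lesssim L^2(1+D^2).\tag{13}$$
Since $\tilde h(0)=0$, we have $\mathrm{Tr}\,\tilde h(H)^2=\|\tilde h(\Sigma_M)\|_{\rm HS}^2$. Minkowski's inequality with (10), (12), and (13) yields
$$\mathbb E\,\mathrm{Tr}\,\tilde h(H)^2\le(1+C/L)D^2+CL.\tag{14}$$

**Combining the bounds.** Using $S\tilde h(H)=\tilde h(\Sigma_M)S$, write
$$\begin{aligned}Su-g={}&\big[(\tilde h(\Sigma)-I)g+S\tilde h(H)\bar z\big]+\tilde h(\Sigma_M)(S\theta^\circ-g)\\&+(\tilde h(\Sigma_M)-\tilde h(\Sigma))g+S(u-\tilde h(H)\bar\theta).\end{aligned}$$
The vector $\bar z$ is centered given the initialization, and Stage 1 has at least $(1-2/L)T$ steps. By (6), (12), and (14), the bracket has mean squared norm at most $(1+C/L)\mathcal R+CL^{48}\mathcal E$.

By (7) and (10), the next two terms have mean squared norm $O(L^{40}\mathcal E)$. Finally, (9) and (13), followed by (6), (7), and (14), give
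$$\mathbb E\|u-\tilde h(H)\bar\theta\|_*^2\lesssim L^{-3}\mathcal R+L^{35}\mathcal E,\qquad\kappa\,\mathbb E\|\tilde h(H)\bar\theta\|^2\lesssim L^{-33}\mathcal R+L^7\mathcal E.$$
Thus
$$\mathbb E\big[\|Su-g\|_\rho^2+\kappa\|u\|^2\big]\le(1+C/L)\mathcal R+CL^{48}\mathcal E.$$
Substituting into (11) and taking the infimum over $h$ proves the theorem. ∎

## B Proof of Proposition A

We use the classical one-step inequality for least squares (cf. Cesa-Bianchi et al., 1996). Let $\|\varphi\|^2\le12$, $e=\langle w,\varphi\rangle-y$, and $w'=w-\eta'e\varphi$. For every $u$,
$$\|w'-u\|^2\le\|w-u\|^2-\eta'(1-12\eta')e^2-\eta'\langle w-u,\varphi\rangle^2+\eta'(\langle u,\varphi\rangle-y)^2.\tag{15}$$
To verify it, expand the square and use $2ep=e^2+p^2-(e-p)^2$ with $p=\langle w-u,\varphi\rangle$.

**The event $\mathcal G$ for smooth activations.** A neuron with output weight $a$ and preactivation $z$ contributes $M^{-1/2}(\sigma(z),\,a\sigma'(z)(x,\gamma))$ to the gradient. Relative to its initial values $a_0=\pm1$ and $z_0$,
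$$|\sigma(z)-\sigma(z_0)|\le2|z-z_0|,\qquad|a\sigma'(z)-a_0\sigma'(z_0)|\le2|a-a_0|+\|\sigma''\|_\infty|z-z_0|.$$
Summing squares gives, for all $\theta$,
$$\|\nabla f_\theta(x)-\Phi(x)\|\lesssim\varsigma\|\theta\|/\sqrt M.\tag{16}$$
Thus $\mathcal G$ holds when $M\ge\varsigma^2T^4$.

**The event $\mathcal G$ for ReLU.** Here $\|\nabla f_\theta(x)-\Phi(x)\|^2\lesssim(\|\theta\|^2+F)/M$, where $F$ counts the neurons whose value of $\sigma'$ has changed. Each such neuron has either moved by at least $T^{-3}/\sqrt2$, or satisfies $|b_m^{(0)\top}x|\le T^{-3}$.

For $\|\theta\|\le2\sqrt T$, at most $8T^7$ neurons are of the first kind. Slabs in $\mathbb R^d$ have finite VC dimension. By the VC inequality, with probability at least $1-1/M$, the fraction of the second kind is $O(T^{-3}+\sqrt{\log M/M})$ uniformly over $x\in\mathbb S^{d-1}$. For $M\ge T^{10}$, the total is $O(T^{-3})$, as required.

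**Comparison of the trajectories.** Write $\Phi_t=P_V\Phi(x_t)$ and $e_t=\langle w_t,\Phi_t\rangle-y_t$. Summing (15) with $u=0$ gives
$$\|w_t\|^2+\frac{\eta'}2\sum_{s<t}e_s^2\le T,\qquad\text{hence}\qquad\eta'\sum_{s<t}|e_s|\le T.$$
Let $\delta_t=\theta_t-w_t$ and $R_t=(f_{\theta_t}-S\theta_t)(x_t)$. Then
$$\delta_{t+1}=\delta_t-\eta'(\langle\delta_t,\Phi_t\rangle+R_t)\Phi_t-\eta'(f_{\theta_t}(x_t)-y_t)P_V\big(\nabla f_{\theta_t}(x_t)-\Phi(x_t)\big).$$

Integrating the gradient along a segment shows that $\|f_\theta-S\theta\|_\infty\le2\omega\sqrt T$ for $\|\theta\|\le2\sqrt T$. Suppose $\|\delta_s\|\le1$ for all $s\le t$. Then $|R_s|\le2\omega\sqrt T\le1$ and $|f_{\theta_s}(x_s)-y_s|\le|e_s|+5$. By (15) with label $-R_s$ and $u=0$,
$$\|\delta_{s+1}\|\le(\|\delta_s\|^2+\eta'R_s^2)^{1/2}+\eta'\omega(|e_s|+5).$$
Iterating with the triangle inequality in $\mathbb R^2$ yields
$$\|\delta_{t+1}\|\le\Big(\eta'\sum_{s\le t}R_s^2\Big)^{1/2}+\eta'\omega\sum_{s\le t}(|e_s|+5)\le2\omega T=2C_0T^{-1/2}\le1.$$
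This closes the induction. The claim for averages follows from convexity of the ball and the bound on $f_\theta-S\theta$. ∎

## C Proof of Proposition B

**Signal.** Apply (15) with the labels $g(x_t)$, take expectations, and sum over $t$. Both bounds in (5) follow from Jensen's inequality and $(1-12\eta')^{-1}\le1+24\eta'$.

**Noise.** Put $H_t=\Phi_t\Phi_t^\top$. The noise iterates satisfy $z_0=0$ and
$$z_{t+1}=(I-\eta'H_t)z_t+\eta'\varepsilon_t\Phi_t.$$
For $p\in V$, define $p_{t-1}=p$ and $p_{s-1}=(I-\eta'H_s)p_s$. Then $\langle z_t,p\rangle=\eta'\sum_{s<t}\varepsilon_s\langle\Phi_s,p_s\rangle$. Inequality (15) with $y=0$ and $u=0$ gives
$$\eta'\langle\Phi_s,p_s\rangle^2\le\|p_s\|^2-\|p_{s-1}\|^2.$$
Conditioning on the inputs and telescoping, we obtain $\mathbb E\langle z_t,p\rangle^2\le\eta'v\|p\|^2$. Averaging proves the first part of (6).

We now refine this bound as in Jain et al. (2017). Write
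$$z_{t+1}=(I-\eta'H_V)z_t+\eta'\zeta_t,\qquad\zeta_t=\varepsilon_t\Phi_t-(H_t-H_V)z_t.$$
The $\zeta_t$ are martingale differences, and
$$\mathbb E\,\zeta_t\zeta_t^\top\preceq vH_V+\eta'v\,\mathbb EH_t^2\preceq(1+12\eta')vH_V.$$
The average of the $z_t$ equals $\frac1{n'}\sum_sW_s\zeta_s$, where $W_s=\eta'\sum_{l=0}^{n'-2-s}(I-\eta'H_V)^l$. Since $0\preceq H_VW_s\preceq I$,
$$\mathbb E\|Sh(H_V)W_s\zeta_s\|_\rho^2\le(1+12\eta')v\,\mathrm{Tr}\,h(H_V)^2.$$
Orthogonality of martingale differences proves the second part. ∎

## D Proof of Proposition C

The numbers $ne^{-k}\eta\bar\mu$ are at least one for $k=1$ and at most one for $k=L$. We can therefore choose $k$ such that, with
$$\eta'=e^{-k}\eta,\qquad\tau=n\eta',\qquad q(\mu)=(1-\eta'\mu)^n,$$
we have $1\le\tau\bar\mu\le e$. We will use $x(1-x)^s\le1/(s+1)$ on $[0,1]$ and $\sum_{s=1}^T1/s\le2L$.

### D.1 The Polynomial

Let $z_1=q(\bar\mu)$ and $z_2=q(e^{-1/L}\bar\mu)$. On $[0,\bar\mu]$ we have $|q'|\ge\tau e^{-2e}$, so $z_2-z_1\gtrsim1/L$.

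For $z\in[-1,1]$, let $p(z)$ be the probability that the average of $J$ independent signs with mean $z$ is at most $(z_1+z_2)/2$. This is a polynomial of degree at most $J$ with values in $[0,1]$. Put $\chi=p\circ q$.

By Hoeffding's inequality, $1-p(z)\le e^{-cL^2}\le1/T$ for $z\le z_1$. Likewise, $p(z)\le1/T$ for $z\ge z_2$. The event defining $p$ requires at least one negative sign, so
$$\chi(\mu)\le J(1-q(\mu))\le J\tau\mu\le T\mu.$$
Multiplying the last two bounds gives $\chi(\mu)^2\le\mu$ for $\mu\le e^{-1/L}\bar\mu$. This proves (8).

Let $U_l$ be the Chebyshev polynomials of the second kind, defined by $U_{-1}=0$, $U_0=1$, and $U_{l+1}(z)=2zU_l(z)-U_{l-1}(z)$. They are orthonormal for the semicircle law, and $|U_l|\le l+1$ on $[-1,1]$. Hence
$$p=\sum_{l=0}^Jp_lU_l,\qquad\sum_l|p_l|\le\sqrt{J+1}.$$
For any operator $A$, induction shows that a recurrence $u_{l+1}=2Au_l-u_{l-1}+2\Delta_l$ with $u_{-1}=0$ satisfies
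$$u_l-U_l(A)u_0=2\sum_{i<l}U_{l-1-i}(A)\Delta_i.\tag{17}$$

### D.2 One Run with Zero Labels

Define the norm
$$|w|^2=\langle w,\min\{I,\tau H\}w\rangle+\|w\|^2/T,$$
where the minimum is taken spectrally.

**Lemma A.** *Fix an initialization in $\mathcal G$ and a vector $w$. The error $\Delta=\mathsf F_k(w)-q(H)w$ satisfies*
$$\mathbb E\|\Delta\|_*^2\lesssim\kappa|w|^2,\qquad\mathbb E|\Delta|^2\lesssim\eta L|w|^2.$$

*Proof.* Let $w_0=w$ and $w_{t+1}=(I-\eta'H_t)w_t$. Proposition A and the normalization in $\mathsf F_k$ give
$$\|\mathsf F_k(w)-w_n\|^2\lesssim\|w\|^2/T^2\le|w|^2/T.$$
This is within both claimed bounds, so it suffices to treat $w_n$. We use a convolution argument in the style of Varre et al. (2021). The deviation
$$d_t=w_t-(I-\eta'H)^tw=-\eta'\sum_{s<t}(I-\eta'H)^{t-1-s}(H_s-H)w_s$$
is a sum of martingale differences. Put $a_t=\mathbb E\|Sw_t\|_\rho^2$. Since $\mathbb E\|(H_s-H)w_s\|^2\le12a_s$,
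$$\mathbb E\|Sd_t\|_\rho^2\le12\eta'\sum_{s<t}\frac{a_s}{t-s},\qquad\mathbb E\|d_t\|^2\le12\eta'^2\sum_{s<t}a_s.$$

For $t<n$, we have $\eta'(t+1)\mu(1-\eta'\mu)^{2t}\le\min\{1,\tau\mu\}$ on $[0,12]$. Therefore
$$a_t\le\frac{|w|^2}{\eta'(t+1)}+\mathbb E\|Sd_t\|_\rho^2.$$
If $a_s\le2|w|^2/(\eta'(s+1))$ for all $s<t$, then
$$\mathbb E\|Sd_t\|_\rho^2\le24|w|^2\sum_{s<t}\frac1{(s+1)(t-s)}\le\frac{96L|w|^2}{t+1}.$$
Because $96L\eta'\le1$, induction gives this bound on $a_s$ for every $s<n$. Consequently,
$$\mathbb E\|Sd_n\|_\rho^2\le96\kappa|w|^2,\qquad\mathbb E\|d_n\|^2\le48\eta L|w|^2.$$
The lemma follows, since $|d_n|^2\le2\|d_n\|^2$. ∎

### D.3 Proof of (9)

Apply (17) to Stage 2, with $A=q(H)$ and $\Delta_l=\mathsf F_k(u_{k,l})-q(H)u_{k,l}$. Both $|\cdot|$ and $\|\cdot\|_*$ are defined by functions of $H$, so $U_l(A)$ has operator norm at most $l+1$ in each.

Let $m_l=(\mathbb E|u_{k,l}|^2)^{1/2}$. Every call of $\mathsf F_k$ uses fresh inputs, so Lemma A applies conditionally on the past. It gives
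$$m_l\le(J+1)m_0+CJ^2\sqrt{\eta L}\,\max_{i<l}m_i.$$
Since $J^2\sqrt{\eta L}\to0$, induction yields $m_l\le4Jm_0$. Using (17) again,
$$\big(\mathbb E\|u_{k,l}-U_l(A)\bar\theta\|_*^2\big)^{1/2}\lesssim J^3\sqrt\kappa\,m_0.$$
Thus $u=\sum_lp_lu_{k,l}\in V$ satisfies
$$\mathbb E\|u-\chi(H)\bar\theta\|_*^2\lesssim J^7\kappa m_0^2\lesssim L^{35}m_0^2/T.$$

By (6), (7), and $\|\bar\theta\|\le2\sqrt T$,
$$m_0^2\lesssim\eta v\,\mathbb E\,\mathrm{Tr}\min\{I,\tau\Sigma_M\}+T\mathcal E.$$
Evaluate this trace in an eigenbasis of $\Sigma$. The expected diagonal entry at $\phi_i$ is at most $\min\{1,\tau\lambda_i\}$, and the entries on $\ker\Sigma$ vanish. The expected trace is therefore at most $e\,\mathcal N(\bar\mu)$, which proves (9).

### D.4 Proof of (10)

For deterministic $f$, put
$$\Gamma(f)=\eta'\sum_{s<n}\|\Sigma^{1/2}(I-\eta'\Sigma)^sf\|_\rho.$$
Combining (4) with the telescoping identity
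$$q(\Sigma_M)-q(\Sigma)=\eta'\sum_{s<n}(I-\eta'\Sigma_M)^{n-1-s}(\Sigma-\Sigma_M)(I-\eta'\Sigma)^s$$
gives $\mathbb E\|(q(\Sigma_M)-q(\Sigma))f\|_\rho^2\le24\,\Gamma(f)^2/M$.

Now apply (17) with $A=q(\Sigma_M)$ to the deterministic sequence $u_l=U_l(q(\Sigma))f$. Here $\Delta_l=(q(\Sigma)-q(\Sigma_M))u_l$ and $\Gamma(u_l)\le(l+1)\Gamma(f)$. Summing with the coefficients $p_l$ yields
$$\mathbb E\|(\chi(\Sigma_M)-\chi(\Sigma))f\|_\rho^2\lesssim J^7\Gamma(f)^2/M=L^{28}\Gamma(f)^2/M.$$

For the first part of (10), write $g=g_\nu+(g-g_\nu)$. Apply the last display with $\Gamma(g_\nu)\le2L\|g_\nu\|_{\mathcal H}$, and use $0\le\chi\le1$ for the term $g-g_\nu$.

For the second part, $\Gamma$ vanishes on $\ker\Sigma$, and
$$\Gamma(\phi_i)^2\le\lambda_i^{-1}\min\{1,\tau\lambda_i\}^2\le\tau\min\{1,\tau\lambda_i\}.$$
Sum over $i$ and use $\tau/M\le eL^{-47}$. ∎

## E Proofs of Corollaries 1 and 2

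From here on, constants may also depend on $r,Q,v$.

### E.1 Pinsker's Quantities

Put
$$h_i=h_*(\lambda_i),\qquad N=\#\{i:\lambda_i>\mu_*\},\qquad\vartheta_i^2=\frac vT\,\frac{h_i}{1-h_i}.$$
Equation (3) gives
$$\sum_i\lambda_i^{-2r}\vartheta_i^2=Q^2,\qquad Q^2\mu_*^{2r}=\frac vT\sum_ih_i(1-h_i),\qquad\Pi_T=Q^2\mu_*^{2r}+\frac vT\sum_ih_i^2.\tag{18}$$

We have $\mu_*\to0$ by (3), and $N\asymp\mu_*^{-1/\beta}$ by (A4). For a large constant $\Lambda$, (A4) also shows that each of the sets
$$I_1=\{i:2^{1/r}\mu_*\le\lambda_i\le\Lambda\mu_*\},\qquad I_2=\{i:\mu_*/\Lambda\le\lambda_i\le\mu_*\}$$
has cardinality of order $N$. On $I_1$, we have $1/2\le h_i\le1-\Lambda^{-r}$. Thus $\sum h_i\asymp\sum h_i(1-h_i)\asymp N$, and
$$\Pi_T\asymp N/T\asymp\mu_*^{2r},\qquad\mu_*\asymp T^{-\beta/(2r\beta+1)}.\tag{19}$$

If $\lambda_i\sim c_0i^{-\beta}$, then $\mu_*\sim c_0N^{-\beta}$. With $s=r\beta$, Riemann sums give
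$$\sum_ih_i\sim\frac{Ns}{s+1},\qquad\sum_ih_i(1-h_i)\sim\frac{Ns}{(s+1)(2s+1)}.$$
Solving (18) for $N$ gives the explicit formula in Corollary 1.

### E.2 Upper Bound

Take $h(\mu)=h_*(e^{-2/L}\mu)$ in Theorem 1. By (A3) and (18), the infimum in (2) is at most
$$e^{4r/L}Q^2\mu_*^{2r}+\frac vT\sum_ih_i^2\le e^{4r/L}\Pi_T.$$
Condition (A3) also gives $\mathcal A(\nu)\lesssim\nu^{\min\{2r,1\}}$, uniformly over the class. Our assumptions ensure that
$$\min\{a,1\}\cdot\min\{2r,1\}>\frac{2r\beta}{2r\beta+1}.$$
The remainder in (2) is therefore smaller than $\Pi_T$ by a power of $T$.

### E.3 Lower Bound

We adapt the van Trees proof of Pinsker's bound (Belitser and Levit, 1995) to bounded labels. Fix $\epsilon\in(0,1/2)$ and let $I=\{i:\epsilon N<i\le N\}$. For $i\in I$, we have $\lambda_i\le C_\epsilon\mu_*$. Hence, by (19),
$$\vartheta_i^2\le C_\epsilon/T,\qquad\lambda_i^{-2r}\vartheta_i^2\le C_\epsilon/N.\tag{20}$$

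**Lemma B.** *Let the $\xi_i$ be independent copies of a fixed bounded, centered variable. Then $g_\xi=\sum_{i\in I}\vartheta_i\xi_i\phi_i$ satisfies $\|g_\xi\|_\infty\to0$ in probability.*

*Proof.* Since $\sum_i\lambda_i\phi_i(x)^2\le k_\infty(x,x)\le12$,
$$\sum_{i\in I}\vartheta_i^2\phi_i(x)^2\le\frac{12C_\epsilon}{T\mu_*}.$$
By (19) and $2r\beta+1>\beta$, this decays as a power of $T$. Hoeffding's inequality gives $\mathbb P(|g_\xi(x)|>1/L)\le2e^{-T^c}$ for some $c>0$.

Also, $\|g_\xi\|_{\mathcal H}^2=O(N/(T\mu_*))$, which is at most $T$ for large $T$. The definition of $k_\infty$ gives
$$\|k_\infty(x,\cdot)-k_\infty(x',\cdot)\|_{\mathcal H}^2\lesssim\|x-x'\|.$$
Under (A1) this follows from Lipschitz continuity. For ReLU it follows because a random hyperplane separates two unit vectors with probability $O(\|x-x'\|)$. A union bound over a $T^{-2}$-net of $\mathcal X$, of size $O(T^{2d})$, finishes the proof. ∎

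**The prior.** Give each $\xi_i$ a fixed, even, compactly supported $C^1$ density with variance at most $1-\epsilon$ and Fisher information at most $1+2\epsilon$. A smooth truncation of a Gaussian provides one, because $(1-\epsilon)(1+2\epsilon)>1$.

Choose a $C^1$ function $\psi$ that equals the identity near zero and satisfies $|\psi'|\le1$ and $\psi^2\le\epsilon v$. Let $\rho_\xi$ have labels in $\{\pm\sqrt v\}$ with conditional mean $\psi(g_\xi(x))$.

By (18), (20), and Chebyshev's inequality, $\|\Sigma^{-r}g_\xi\|_\rho\le Q$ with probability $1-o(1)$. Together with Lemma B, this shows that with probability $1-o(1)$, the distribution $\rho_\xi$ lies in $\mathcal P(r,Q,v)$ and has target $g_\xi$.

**The Bayes risk.** The Fisher information of one example about the coefficient $\vartheta_i\xi_i$ is
$$\mathbb E_X\frac{\psi'(g_\xi(X))^2\phi_i(X)^2}{v-\psi(g_\xi(X))^2}\le\frac{1+2\epsilon}v.$$
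The van Trees inequality (Gill and Levit, 1995) applies to a regular scalar model with an absolutely continuous prior density that vanishes at the endpoints of its support. It bounds the Bayes squared error below by the reciprocal of the expected sample information plus the prior information. Applying it conditionally on the other coefficients, every estimator $t_i$ satisfies
$$\mathbb E(t_i-\vartheta_i\xi_i)^2\ge\frac1{(1+2\epsilon)(T/v+\vartheta_i^{-2})}=\frac{vh_i}{(1+2\epsilon)T}.$$

Given $\tilde g$, let $t_i$ be $\langle\tilde g,\phi_i\rangle_\rho$ truncated to the range of $\vartheta_i\xi_i$. The loss $\sum_{i\in I}(t_i-\vartheta_i\xi_i)^2$ is at most $\|\tilde g-g_\xi\|_\rho^2$. By (20), it is also always $O(N/T)$, so the exceptional values of $\xi$ contribute $o(N/T)$. Therefore
$$\sup_{\rho\in\mathcal P(r,Q,v)}\mathbb E\|\tilde g-g_\rho\|_\rho^2\ge\frac{\Pi_T-\epsilon vN/T}{1+2\epsilon}-o(N/T).$$
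Letting $T\to\infty$ and then $\epsilon\to0$ proves Corollary 1.

Under Assumption 2, Appendix A proves (2) with the indicator $1_{\mathcal G}$. Dividing by $\mathbb P(\mathcal G)\ge1-T^{-10}$ only changes $C$. The arguments of this section apply unchanged, and $2r\beta+1>\beta$ becomes $r>1/(2d)$. This proves Corollary 2. ∎

## F Proof of Theorem 2

**The distribution.** Take $\epsilon$ small enough that $I_1\subset I$ for all large $T$, which is possible by (A4). By Lemma B, there are signs $\xi_i=\pm1$ with $\|g_\xi\|_\infty^2\le\epsilon v$. Let the labels lie in $\{\pm\sqrt v\}$ with conditional mean $g=g_\xi$. This distribution belongs to $\mathcal P(r,Q,v)$, and $\mathrm{Var}(Y\mid X)\ge(1-\epsilon)v$.

**Passage to the kernel.** Fix $T$ and the hyperparameters. By (16) and induction on $t$, the iterates are bounded uniformly in $M$. They differ by $O(M^{-1/2})$ from the iterates of the linear model, and so do the final predictions.

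The linear prediction at $x$ is a fixed polynomial in the labels and in the inner products of $\Phi(x),\Phi(x_0),\dots,\Phi(x_{T-1})$. By the law of large numbers, it converges in probability to $\bar g(x)$, the prediction of the same algorithm with kernel $k_\infty$. By Fatou's lemma, it suffices to bound the risk of $\bar g$ from below.

**Bias and variance.** We can write $\bar g=\sum_{t<T}y_tZ_t$, where each $Z_t$ depends only on the inputs. By independence, $\mathbb E[Z_t\mid x_t]=e_t(\Sigma)k_\infty(x_t,\cdot)$, where
$$e_t(\mu)=\eta_t\sum_{s=t+1}^T\alpha_s\prod_{l=t+1}^{s-1}\big(1-\eta_l(\mu+\lambda)\big).$$
Put $h(\mu)=\mu\sum_te_t(\mu)$ and $\Xi(\mu)=T\mu^2\sum_te_t(\mu)^2$, so that $\Xi\ge h^2$. Conditioning on the inputs and applying Jensen's inequality gives
$$\mathbb E\|\bar g-g\|_\rho^2\ge\sum_{i\in I}(1-h(\lambda_i))^2\vartheta_i^2+(1-\epsilon)\frac vT\sum_i\Xi(\lambda_i).$$
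For every real $z$,
$$(1-z)^2\frac{h_i}{1-h_i}+z^2=h_i+\frac{(z-h_i)^2}{1-h_i}.$$
Since $I_2$ is disjoint from $I$, it follows that
$$\frac{T\,\mathbb E\|\bar g-g\|_\rho^2}{(1-\epsilon)v}\ge\sum_ih_i-\epsilon N+\sum_{i\in I_1}(h(\lambda_i)-h_i)^2+\sum_{i\in I_2}\Xi(\lambda_i).\tag{21}$$

**Fitting one direction admits noise in weaker directions.** We claim that
$$\Xi(\mu')\ge\Big(\frac{\mu'}{2\mu}\Big)^2h(\mu)^2\qquad(0<\mu'\le\mu\le12).\tag{22}$$
Let $E_t=\sum_{l=t}^{T-1}e_l$, with $E_T=0$, and let $A_t=\sum_{s>t}\alpha_s$. Telescoping the products in the definition of $e_t$ gives
$$e_t(\mu)=\eta_t\big(A_t-(\mu+\lambda)E_{t+1}(\mu)\big).$$
The weights cancel in the difference $D_t=E_t(\mu)-E_t(\mu')$, which satisfies
$$D_t=\big(1-\eta_t(\mu+\lambda)\big)D_{t+1}-\eta_t(\mu-\mu')E_{t+1}(\mu').$$
Because $0\le\eta_t(\mu-\mu')\le\eta_t(\mu+\lambda)\le1$, backward induction gives $|D_t|\le\max_l|E_l(\mu')|$. By the Cauchy–Schwarz inequality,
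$$\frac{|h(\mu)|}\mu=|E_0(\mu)|\le2\max_l|E_l(\mu')|\le\frac{2\sqrt{\Xi(\mu')}}{\mu'}.$$
This proves (22).

**Conclusion.** If $h(\lambda_i)\le1/4$ for every $i\in I_1$, the sum over $I_1$ in (21) is at least $|I_1|/16$. Otherwise, (22) shows that the sum over $I_2$ is at least $|I_2|/(64\Lambda^4)$.

In both cases the last two sums in (21) total at least $c_1N$, where $c_1>0$ depends neither on $\epsilon$ nor on the hyperparameters. Since $\sum_ih_i\le N$, for $\epsilon<c_1$ we obtain
$$\mathbb E\|\bar g-g\|_\rho^2\ge(1-\epsilon)(1+c_1-\epsilon)\,\Pi_T.$$
Choosing $\epsilon$ sufficiently small completes the proof. ∎
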